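# THE HOMOTOPY TYPES OF BOUNDEDLY COMPACT SUNS AND THE SHAPES OF COMPACT SUNS

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Let $K$ be a nonempty subset of a real normed space $X$, let $h:K\to X$, and put $F(z,y)=\|h(y)-y\|-\|h(y)-z\|$. Since $F(y,y)=0$, Ky Fan's minimax inequality for $F$ asks for a point $y\in K$ such that

$$\sup_{z\in K}F(z,y)\le 0. \tag{F}$$

FAN [8] solved (F) for compact convex $K$ and continuous $h$. JOÓ and KASSAY [9, section 2] solved it in the Chebyshev norm of $\mathbb R^n$, for compact sets which are convex only in the sense of JOÓ–STACHÓ [10]. They also showed that Brouwer's theorem can fail when convexity is weakened to the connectedness of intervals.

We study the converse question: which connectedness properties does the inequality force on $K$? If $K$ is compact and (F) is solvable for every continuous $h$, a short argument shows that $K$ is a *Peano continuum*, i.e. connected and locally connected. The difficult case is that in which only the homotheties $h(y)=y+\lambda(x-y)$ are allowed. If for each $x\in X$ one point $y$ solves (F) for all $\lambda\ge0$, then $K$ is called a *sun* (EFIMOV–STECHKIN [7]). We consider two problems.

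(I) What can be said about the topology of a boundedly compact sun?

(II) What more can be said if the sun is compact?

VLASOV [18] proved that a boundedly compact subset of a Banach space is a sun if all its sets of nearest points are acyclic. In the converse direction, KOSHCHEEV proved that suns in finite dimensional spaces [11] and compact suns in arbitrary normed spaces [12] are connected. BROWN [6] showed that in finite dimensions suns are path-connected and locally path-connected. Stronger results are known for the Chebyshev norm, in $\mathbb R^n$ (BERENS–HETZELT [4], BROWN [5]) and in $c_0$ (ALIMOV [1]).

On the other hand, KOSHCHEEV [13] found a disconnected sun in an infinite dimensional space. TSAR'KOV [17] found a sun in dimension four which meets a ball in a disconnected set. See [2] for a survey. As far as we know, it was undecided whether a boundedly compact sun must be connected, and whether a compact sun must be locally connected.

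We solve problem (I) up to homotopy type and problem (II) up to shape. Section 1 contains the definitions and the elementary facts about (F).

In section 2 we prove that **every nonempty locally compact separable metrizable space is homeomorphic to a strong deformation retract of a boundedly compact sun** (Theorem 2.1). Thus being a sun imposes no restriction on the homotopy type of a boundedly compact set. In particular, such a sun can be disconnected. The same construction gives compact suns which are not locally connected (Theorem 2.2).

For compact suns there is nevertheless a restriction stronger than connectedness. We find it in section 3, and in section 4 we show that up to shape it is the only one: **a compact metrizable space has the shape of a compact sun if and only if it has the shape of a Peano continuum** (Theorem 4.1).

In the existence statements the ambient space is part of the construction. It is always a closed subspace of $c_0$ with the Chebyshev norm.

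## 1. Suns and Ky Fan's inequality

DEFINITION 1.1. A point $y\in K$ is a *solar point* for $x\in X$ if

$$\|y+\lambda(x-y)-z\|\ge\lambda\|x-y\|\qquad\text{for all } z\in K,\ \lambda\ge0. \tag{1}$$

The set $K$ is a *sun* if each $x\in X$ has a solar point. It is *boundedly compact* if it meets every closed ball in a compact set.

Condition (1) is invariant under translations, so the ambient space may be an affine subspace of a normed space. By the triangle inequality, if (1) holds for one $\lambda$, it holds for all smaller ones.

If $y$ is a nearest point to $x$ in a convex set $C$, then $y$ is a solar point for $x$ in every subset of $C$ containing $y$. Indeed, for $\lambda\ge1$ the left side of (1) equals $\lambda\|x-z'\|$, where $z'=y+(z-y)/\lambda\in C$.

The next statement is elementary, and we include it for comparison. Its first part follows the usual fixed point proof of solarity (cf. [18]).

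PROPOSITION 1.1. *Let $K$ be compact, and suppose that* (F) *is solvable for every continuous $h:K\to X$. Then $K$ is a sun and a Peano continuum.*

PROOF. Let $y_n$ solve (F) for $h(y)=y+n(x-y)$. Every cluster point of $(y_n)$ is a solar point for $x$.

For the second part it is enough to show that $K$ meets every closed ball in a connected set. Suppose that for a ball with centre $x$ and radius $R$ the intersection splits into disjoint nonempty compact sets $A_1,A_2$. Choose $a_i\in A_i$, and continuous functions $s_i:K\to[0,1]$ with disjoint supports such that $s_i=1$ on $A_i$. Put

$$h(y)=x+s_1(y)(a_2-x)+s_2(y)(a_1-x),$$

and let $y$ solve (F). The point $h(y)$ lies on one of the segments $[x,a_i]$, hence

$$\|y-x\|\le\|a_i-h(y)\|+\|h(y)-x\|\le R.$$

So $y\in A_1$, say. Then $h(y)=a_2\in K$, and (F) gives $y=a_2$, a contradiction. ∎

## 2. Boundedly compact suns

We need a polytope each of whose facets runs almost from its top to its bottom. For $m\ge3$ put

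$$\eta=\frac2{m-2},\qquad p=\frac{e_1+\dots+e_m}{m-2},\qquad \ell(u)=u_1+\dots+u_m .$$

Let $E$ be $\mathbb R^m$ with the unit ball $U=\operatorname{co}\{\pm e_1,\dots,\pm e_m,\pm p\}$. We call $e_1,\dots,e_m,p$ the *positive generators* and their opposites the *negative generators*. Since $\ell(e_j)=1$ and $\ell(p)=1+\eta$, we have $\|\ell\|=1+\eta$ and $\|p\|=1$.

LEMMA 2.1. *Every facet of $U$ contains generators of both signs.*

PROOF. A facet has the form $U\cap\{f=1\}$ with $\|f\|=1$, and it contains at least $m$ generators. Suppose that all of them are positive. From $f(p)\le1$ we get $\sum_j f(e_j)\le m-2$, so the facet cannot contain every $e_j$. Hence it contains $p$ and all the $e_j$ but one, say $e_m$. Then $\sum_jf(e_j)=m-2$ gives $f(-e_m)=1$, a contradiction. The other sign follows by symmetry. ∎

Let $x\in E$ and $r,\rho>0$ satisfy $\|x\|\le\rho+r$. If $\|x\|\ge r$, choose a facet $U\cap\{f=1\}$ containing $x/\|x\|$, and put

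$$Y(x,\rho,r)=\{y\in E:\ \|y\|\le\rho,\ \|x-y\|\le r,\ f(x-y)=r\}. \tag{2}$$

If $\|x\|<r$, omit the last condition. In both cases the set is compact and convex.

LEMMA 2.2. *The set $Y=Y(x,\rho,r)$ contains points $y_+$ and $y_-$ such that*

$$\ell(y_+)\ge\min\{\rho,\ \ell(x)+r\},\qquad \ell(y_-)\le\max\{-\rho,\ \ell(x)-r\}.$$

PROOF. Let $\rho'\ge0$ with $\|x\|\le\rho'+r$. Let $y$ maximize $\ell$ on the nonempty set $\{y:\|y\|\le\rho',\ \|x-y\|\le r\}$. We first show that

$$\ell(y)\ge\min\{\rho',\ \ell(x)+r\}. \tag{3}$$

This is clear if $\rho'=0$. Otherwise write $y/\rho'$ and $(x-y)/r$ as convex combinations of generators. If (3) fails, a negative generator $w'$ occurs with positive weight in the first combination, and a positive generator $w$ in the second. For small $s>0$ the point $y+s(w-w')$ then satisfies both constraints and has a larger value of $\ell$. This proves (3).

If $\|x\|<r$, the choice $\rho'=\rho$ gives $y_+$. If $\|x\|\ge r$, take $\rho'=\|x\|-r$. Then $f(x-y)\ge\|x\|-\rho'=r$, so $y\in Y$. We are done if $\ell(y)\ge\ell(x)+r$. Otherwise $\ell(y)\ge\rho'\ge\|y\|$, so the compact set

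$$Y'=\{u\in Y:\|u\|\le\ell(u)\}$$

is nonempty. Let $y_+$ maximize $\ell$ on $Y'$, and suppose that $\ell(y_+)<\min\{\rho,\ell(x)+r\}$.

The point $(x-y_+)/r$ is a convex combination of generators of the chosen facet, and a positive generator $w$ occurs in it. By Lemma 2.1 the facet also contains a negative generator $w'$. Put $y_s=y_++s(w-w')$. For small $s>0$ the point $(x-y_s)/r$ is still in the facet, and

$$\|y_s\|\le\ell(y_+)+2s\le\ell(y_s)<\rho .$$

Thus $y_s\in Y'$, contrary to the choice of $y_+$.

To obtain $y_-$, replace $\ell$ by $-\ell$ and exchange the positive and negative generators. ∎

Now we define the ambient space. For $k\ge1$ let $\gamma_k=2^{-k}$ and $\eta_k=4^{-k}$. Let $E_k,\ell_k,p_k$ be the objects above with $\eta=\eta_k$, i.e. with $m=2\cdot4^k+2$. Consider the sequences

$$z=\bigl(t(z),z_1^1,z_1^2,z_2^1,z_2^2,\dots\bigr),\qquad t(z)\in\mathbb R,\quad z_k^i\in E_k,\quad \|z_k^i\|\to0,$$

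with the norm $\max\{|t(z)|,\sup_{k,i}\|z^i_k\|\}$. The spaces $E_k$ are polyhedral, so this space is linearly isometric to a closed subspace of $c_0$. Let $X$ be the closed affine subspace given by

$$\ell_k(z_k^1)+\ell_k(z_k^2)=\gamma_k-\eta_k\,t(z)\qquad(k\ge1). \tag{4}$$

Let $V$ be a nonempty metrizable space, and let $\omega:V\to[1,\infty)$ be a continuous function with compact sublevel sets. Let $\alpha_k^1,\alpha_k^2:V\to[0,1]$ be continuous, with $\alpha_k^1+\alpha_k^2\ge1$. For $v\in V$ denote by $C_v$ the set of all $z\in X$ such that

$$t(z)\ge\omega(v),\qquad \|z_k^i+\gamma_kt(z)p_k\|\le\gamma_k\bigl(t(z)+\alpha_k^i(v)\bigr)\quad\text{for all }k,i. \tag{5}$$

This set is closed and convex. Since $\|p_k\|=1$, we have

$$\|z_k^i+\gamma_ktp_k\|\le\gamma_k\bigl(t+\alpha_k^i(v)\bigr)\qquad\text{whenever } z\in C_v,\ t\ge t(z). \tag{6}$$

PROPOSITION 2.1. *The set $K=\bigcup_{v\in V}C_v$ is a boundedly compact sun in $X$.*

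PROOF. If $z\in C_v$ and $t(z)\le R$, then $\omega(v)\le R$ and $\|z_k^i\|\le\gamma_k(2R+1)$. The conditions (5) are closed in $(z,v)$. Hence $K\cap\{t\le R\}$ is compact for every $R$.

Fix $x\in X$. For $r\ge0$ and $v\in V$ put

$$\Delta_k^i(r,v)=\|x_k^i+\gamma_k(t(x)+r)p_k\|-\gamma_k\bigl(t(x)+r+\alpha_k^i(v)\bigr)-r .$$

Call $(r,v)$ *admissible* if $t(x)+r\ge\omega(v)$ and $\Delta_k^i(r,v)\le0$ for all $k,i$. For fixed $v$ this holds when $r$ is large. The admissible pairs with $r\le R$ form a compact set, so there is an admissible pair $(r,v)$ with the least $r$.

We shall find a solar point $y$ for $x$ such that

$$\|x-y\|=r,\qquad t(y)=t(x)+r. \tag{7}$$

If $r=0$, then $x\in C_v$ and we take $y=x$. So let $r>0$, and write $t=t(x)+r\ge1$.

*Construction of $y$.* Fix $k$ and omit it from the notation. Put

$$\hat x^i=x^i+\gamma tp,\qquad \rho^i=\gamma\bigl(t+\alpha^i(v)\bigr).$$

Admissibility gives $\|\hat x^i\|\le\rho^i+r$, so the sets $Y^i=Y(\hat x^i,\rho^i,r)$ are defined. We look for $\hat y^i\in Y^i$ with

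$$\ell(\hat y^1)+\ell(\hat y^2)=S:=\gamma-\eta t+2\gamma t(1+\eta). \tag{8}$$

By (4), $S=\ell(\hat x^1)+\ell(\hat x^2)-\eta r$. Also $S=\gamma(2t+1)-\eta t(1-2\gamma)$, and therefore

$$\gamma(t+1)\le S\le\gamma(2t+1)\le\rho^1+\rho^2 .$$

Let $y^i_\pm\in Y^i$ be given by Lemma 2.2. We claim that $\ell(y_+^1)+\ell(y_+^2)\ge S$. This is clear if $\ell(y_+^i)\ge\rho^i$ for both $i$. Otherwise $\ell(y_+^i-\hat x^i)\ge r$ for one $i$. For the other $i$ this quantity is at least $-(1+\eta)r$, and the claim follows by addition.

We also claim that $\ell(y_-^1)+\ell(y_-^2)\le S$. This is clear if $\ell(y_-^i)\le\ell(\hat x^i)-r$ for both $i$. Otherwise one summand is at most $-\gamma t$, and the other is at most $(1+\eta)\gamma(t+1)$. Since $\eta(t+1)\le t$, their sum is at most $\gamma(t+1)\le S$.

As $Y^1\times Y^2$ is convex, (8) has a solution. Choose one for every $k$, and put

$$t(y)=t,\qquad y_k^i=\hat y_k^i-\gamma_ktp_k.$$

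Then $\|y_k^i\|\to0$, and (8) gives (4) for $y$. Thus $y\in C_v$ and (7) holds.

*Verification of* (1). Let $z\in C_w$, $\lambda\ge0$ and $x_\lambda=y+\lambda(x-y)$. If $t(z)\ge t$, then $t(z)-t(x_\lambda)\ge\lambda r$, as required.

Let $t(z)<t$, so that $\omega(w)<t$. Suppose that all the numbers $\Delta_k^i(r,w)$ are negative. They tend to $-r$ as $k\to\infty$, so their supremum is negative. As functions of $r$ they have the common Lipschitz constant $2$. Hence $(r-\varepsilon,w)$ is admissible for small $\varepsilon>0$, contrary to the choice of $r$.

Therefore, for some $k$ and $i$,

$$\|\hat x_k^i\|-r\ge\gamma_k\bigl(t+\alpha_k^i(w)\bigr)>0 .$$

In particular the definition (2) of the corresponding set $Y^i$ includes the functional $f$. By (2) and (6),

$$f(\hat y_k^i)=\|\hat x_k^i\|-r\ge f(z_k^i+\gamma_ktp_k).$$

So $f(y_k^i-z_k^i)\ge0$, while $f(x_k^i-y_k^i)=r$. It follows that $\|x_\lambda-z\|\ge\lambda r$. ∎

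THEOREM 2.1. *Let $T$ be a nonempty locally compact separable metrizable space. There are a boundedly compact sun $K$ in a closed subspace of $c_0$ and continuous maps $\pi:K\to T$, $\sigma:T\to K$ such that $\pi\sigma=\mathrm{id}_T$ and all fibres of $\pi$ are convex. In particular $\sigma(T)$ is homeomorphic to $T$ and is a strong deformation retract of $K$.*

PROOF. Choose a continuous $\omega:T\to[1,\infty)$ with compact sublevel sets. Choose a countable family of continuous functions $T\to[0,1]$ which separates points. Let $(\varphi_k)$ be a sequence in which each member of this family occurs infinitely often. Apply Proposition 2.1 with

$$V=T,\qquad\alpha_k^1=\varphi_k,\qquad\alpha_k^2=1-\varphi_k.$$

We show that the sets $C_v$ are pairwise disjoint. Since $\ell_k(p_k)=\|\ell_k\|=1+\eta_k$, condition (5) gives

$$\ell_k(z_k^i)\le(1+\eta_k)\gamma_k\alpha_k^i(v)\qquad(z\in C_v).$$

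Let $z\in C_v\cap C_w$. Use this inequality with $v$ for $i=1$ and with $w$ for $i=2$. By (4),

$$1-\gamma_kt(z)\le(1+\eta_k)\bigl(1+\varphi_k(v)-\varphi_k(w)\bigr).$$

Let $k\to\infty$ through the indices for which $\varphi_k$ is a fixed function $\varphi$. We obtain $\varphi(w)\le\varphi(v)$, and by symmetry $\varphi(w)=\varphi(v)$. Hence $v=w$.

Define $\pi(z)=v$ for $z\in C_v$. If $z_n\to z$ in $K$, the points $\pi(z_n)$ lie in a sublevel set of $\omega$, and each of their cluster points $v$ satisfies $z\in C_v$. So $\pi$ is continuous.

Define $z=\sigma(v)$ by

$$t(z)=\omega(v),\qquad z_k^i=\bigl(\gamma_k\alpha_k^i(v)-\delta_k\bigr)p_k,\qquad \delta_k=\frac{\eta_k(\gamma_k+\omega(v))}{2(1+\eta_k)} .$$

Substitution gives (4), and (5) follows from $0\le\delta_k\le\gamma_k\omega(v)$. The coordinates of $\sigma$ are continuous and tend to zero locally uniformly in $v$. Hence $\sigma$ is continuous.

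Finally, the segment joining $z$ to $\sigma\pi(z)$ lies in $C_{\pi(z)}$. Moving along these segments gives the deformation. ∎

Every boundedly compact set is locally compact and separable. Thus we have the following answer to problem (I).

COROLLARY 2.1. *The homotopy types of boundedly compact suns in normed spaces are exactly those of the nonempty locally compact separable metrizable spaces.*

COROLLARY 2.2. *A closed subspace of $c_0$ contains a boundedly compact sun which is the union of two disjoint nonempty closed convex sets.*

PROOF. Let $T$ consist of two points. ∎

Next we close the construction off at the level $t=2$.

THEOREM 2.2. *For every nonempty compact metrizable space $T$ there is a compact sun, in a closed subspace of $c_0$, with a relatively open subset which deformation retracts onto a copy of $T$. In particular, a compact sun need not be locally connected.*

PROOF. Take the data of Theorem 2.1 with $\omega=1$ on $T$. Add to $T$ an isolated point $*$ with $\omega(*)=2$ and $\alpha_k^i(*)=1$. By Proposition 2.1, $K^*=K\cup C_*$ is a sun. We show that the compact set $K'=K^*\cap\{t\le2\}$ is a sun as well.

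Define $D$ in the same way as $C_*$, but with $t(z)\ge1$ in place of $t(z)\ge2$. Then $D$ is convex, $K^*\subset D$ and $D\cap\{t\ge2\}=C_*$. The set $D'=D\cap\{t\le2\}$ is compact and convex, and it contains $K'$.

Given $x\in X$, let $r$ and $y\in K^*$ be as in (7). If $t(y)\le2$, then $y$ is a solar point for $x$ in $K'$.

Suppose that $t(y)>2$, that is, $r>2-t(x)$. Let $z$ be a nearest point to $x$ in $D'$, and put $r'=\|x-z\|$. Inequality (6), with $v=*$, also holds for points of $D$. Hence the pair $(\max\{r',2-t(x)\},*)$ is admissible, and so $r\le r'$.

The segment $[z,y]\subset D$ has a point $y'$ with $t(y')=2$. We have $y'\in K'$ and $\|x-y'\|\le r'$. Thus $y'$ is a nearest point to $x$ in the convex set $D'$, and hence a solar point in $K'$.

The relatively open set $K'\cap\{t<2\}=K\cap\{t<2\}$ deformation retracts onto $\sigma(T)$ along segments, as before. Local connectedness passes to open subsets and to retracts. So $K'$ is not locally connected if $T$ is, for instance, the Cantor set. ∎

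## 3. A restriction on compact suns

We use the following facts from shape theory; see [16].

The shape of the limit of an inverse sequence of compact metrizable spaces depends only on the isomorphism class of the sequence in the pro-homotopy category.

For a compact metric space $K$, let $R_\varepsilon$ be the Vietoris complex whose simplices are the finite subsets of $K$ of diameter less than $\varepsilon$. These complexes, with their inclusions, represent the pointed shape of $K$. A continuum $K$ is called *pointed 1-movable* if the groups $\pi_1(R_\varepsilon)$ satisfy the Mittag-Leffler condition. This holds, in particular, if all the maps $\pi_1(R_\delta)\to\pi_1(R_\varepsilon)$, $\delta<\varepsilon$, are onto.

THEOREM 3.1 (KRASINKIEWICZ [14], [15]; see also [16, Chapter II, §8]). *For a metrizable continuum $T$ the following are equivalent:*

(a) *$T$ is pointed 1-movable;*

(b) *$T$ has the shape of a Peano continuum;*

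(c) *$T$ has the shape of the limit of an inverse sequence of compact connected polyhedra whose bonding maps are onto on fundamental groups.*

The connectedness statement in the next theorem is due to KOSHCHEEV [12]. Considering a closest pair of points is a classical way to prove connectedness of suns (cf. [6], [12]). Here we apply it to homotopy classes of chains.

THEOREM 3.2. *Let $K$ be a compact sun in a normed space, and let $0<\delta<\varepsilon$. Every edge of $R_\varepsilon$ is homotopic in $R_\varepsilon$, with fixed endpoints, to an edge path of $R_\delta$. Consequently $K$ is a pointed 1-movable continuum.*

PROOF. Call a pair $(a,b)\in K\times K$ with $\|a-b\|<\varepsilon$ *good* if the edge $ab$ has the stated property, and *bad* otherwise. Pairs at distance less than $\delta$ are good.

If $(a',b')$ is close enough to $(a,b)$, then $\{a,b,a',b'\}$ is a simplex of $R_\varepsilon$, and $aa'$, $bb'$ lie in $R_\delta$. So the good pairs form an open set. Suppose that a bad pair exists. By compactness there is then a bad pair at the least possible distance $d\ge\delta$.

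Let $(a,b)$ be any bad pair at distance $d$. Let $y$ be a solar point for $x=(a+b)/2$, and put

$$u=a-b,\qquad u'=a-y,\qquad u''=y-b .$$

Since $\|x-y\|\le d/2$, we have $\|u'\|,\|u''\|\le d$. Hence $\{a,y,b\}$ is a simplex of $R_\varepsilon$, and one of the pairs $(a,y)$, $(y,b)$ is bad. Its distance must be $d$, which forces $\|x-y\|=d/2$.

Now apply (1) with $\lambda=2$ and with $z=a$, $z=b$. Since $2x-y=a+b-y$, we get $\|u'\|,\|u''\|\ge d$. Also $u'-u''=2(x-y)$. Altogether,

$$\|u'\|=\|u''\|=\|u'+u''\|=\|u'-u''\|=d .$$

This has the following consequence.

(9) If a functional of norm one equals $d$ at one of $u',u''$, then it vanishes at the other and equals $d$ at $u$.

Repeat the construction with the new bad pair, and continue. We obtain vectors $u_0,u_1,\ldots\in K-K$ with $u_n=u_{n+1}+w_{n+1}$, where $u_{n+1}$ and $w_{n+1}$ are the vectors $u',u''$ of the $n$-th step, in some order.

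Let $\|f\|=1$ and $f(w_{n+1})=d$. By (9), $f(u_{n+1})=0$ and $f(u_n)=d$. Applying (9) to the earlier steps in turn, we get $f(u_j)=d$ for all $j\le n$. Therefore $\|u_j-u_{n+1}\|\ge d$ whenever $j\le n$. This contradicts the compactness of $K-K$.

So every pair is good. Taking $\varepsilon>\operatorname{diam}K$, we see that every $R_\delta$ is connected, and hence $K$ is connected. Moreover, all the maps $\pi_1(R_\delta)\to\pi_1(R_\varepsilon)$ are onto. ∎

COROLLARY 3.1. *No compact sun has the shape of the dyadic solenoid.*

PROOF. The sequence $\mathbb Z\xleftarrow{2}\mathbb Z\xleftarrow{2}\cdots$ does not satisfy the Mittag-Leffler condition. ∎

By Theorem 2.1, the solenoid is nevertheless a deformation retract of a boundedly compact sun.

## 4. The shapes of compact suns

Call a finite simplicial complex *neighbourly* if any two of its vertices are joined by an edge.

LEMMA 4.1. *Let $L$ be neighbourly, let $P$ be a compact connected polyhedron, and let $g:P\to|L|$ be onto on fundamental groups. Then there are a neighbourly complex $L'$, a simplicial map $q:L'\to L$ and a homotopy equivalence $e:P\to|L'|$ such that $qe\simeq g$.*

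PROOF. Let $G$ be the 1-skeleton of $L$. By the hypothesis there is a piecewise linear map $s:|G|\to P$ such that $gs$ is homotopic to the inclusion. Triangulate the mapping cylinder of $s$ so that $G$ is a subcomplex. The cylinder deformation retracts onto $P$, and $g$ extends to a map on it which is the identity on $G$.

By ZEEMAN's theorem [19], a map between finite complexes which is simplicial on a subcomplex is homotopic, relative to that subcomplex, to a simplicial map on a subdivision which leaves the subcomplex unchanged. We thus obtain a connected complex $L'\supset G$ and a simplicial map $q$ which is the identity on $G$. They have all the required properties, except that $L'$ may not be neighbourly.

Suppose that $uw$ and $wv$ are edges of $L'$, that $u\ne v$ are not adjacent, and that $\{q(u),q(w),q(v)\}$ has at most two elements. Add the edge $uv$ and the triangle $uwv$. This is an elementary expansion, so the homotopy type is unchanged. The map $q$ remains simplicial because $L$ is neighbourly. No vertices are added, so after finitely many such steps no further step is possible.

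Write $u\sim v$ if $u$ and $v$ are equal or adjacent. At the end of the process:

(10) If $u\sim w\sim v$ and $q$ takes at most two values on $\{u,w,v\}$, then $u\sim v$.

Regard the values of $q$ as vertices of $G\subset L'$. Suppose that $w\sim q(w)$ and $u\sim w$. Then (10) gives $u\sim q(w)$. Since $q(w)\sim q(u)$, it also gives $u\sim q(u)$. The relation $w\sim q(w)$ holds on $G$, so by connectedness it holds at every vertex.

For arbitrary vertices $u,v$ we now have $u\sim q(u)\sim q(v)\sim v$. Two applications of (10) give $u\sim v$. ∎

THEOREM 4.1. *For a nonempty compact metrizable space $T$ the following are equivalent:*

(a) *$T$ has the shape of a compact sun in a normed space;*

(b) *$T$ has the shape of a Peano continuum;*

(c) *$T$ has the shape of a compact sun in a closed subspace of $c_0$.*

PROOF. Clearly (c) implies (a). By Theorems 3.1 and 3.2, (a) implies (b).

Assume (b), and take a sequence of polyhedra as in Theorem 3.1(c). Apply Lemma 4.1 inductively, starting with a point for $L$. We obtain neighbourly complexes $L_n$ and simplicial maps $q_n:L_{n+1}\to L_n$ which represent the shape of $T$. Let $V_n$ be the vertex set of $L_n$, and let $V=\varprojlim V_n$.

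*The set $K$.* The coordinates of our space are indexed by the quadruples $(n,\tau,a,j)$, where $\tau$ is a nonempty subset of $V_n$ which is not a simplex of $L_n$, $a\in\tau$, and $1\le j\le4$. Note that $|\tau|\ge3$.

The indices with given $(n,\tau)$ form a *row* of level $n$. The four indices with given $(n,\tau,a)$ form a *block*. Each level has finitely many indices.

Let $X$ be the closed affine subspace of $c_0$ in which every row of level $n$ has sum $2^{-n}$. The set

$$\Pi=\{z\in X:z\ge0\}$$

is compact and convex. For $v=(v_n)\in V$, let $Z(v)$ be the union of all the blocks $(n,\tau,v_n)$ with $v_n\in\tau$. Put

$$\Pi_v=\{z\in\Pi:\ z_i=0\text{ for }i\in Z(v)\},\qquad K=\bigcup_{v\in V}\Pi_v .$$

*The shape of $K$.* A vertex $w\in V_n$ has images in $V_1,\dots,V_n$. Use them to define $\Pi_w$ in the same way, with conditions on the levels $1,\dots,n$ only. Put $K_n=\bigcup_{w\in V_n}\Pi_w$. For $w\in V_{n+1}$ we have $\Pi_w\subset\Pi_{q_n(w)}$. By König's lemma $K=\bigcap_nK_n$, so $K$ is compact.

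Let $\emptyset\ne\sigma\subset V_n$. The sets $\Pi_w$, $w\in\sigma$, have a common point exactly when they do not force a whole row to vanish. This means that the image of $\sigma$ is a simplex of $L_k$ for every $k\le n$, which is equivalent to $\sigma\in L_n$. So $L_n$ is the nerve of this cover of $K_n$.

Send the barycentre of each $\sigma\in L_n$ to a point of $\bigcap_{w\in\sigma}\Pi_w$, and extend affinely over the barycentric subdivision. The resulting map $g_n:|L_n|\to K_n$ is a homotopy equivalence, by the nerve theorem for finite families of closed convex sets in $\mathbb R^d$ (see [3]). That theorem applies because the levels above $n$ contribute only a common convex factor.

Let $q_n'\simeq q_n$ be the map induced by $q_n$ on the barycentric subdivisions. Consider the simplex given by a chain $\sigma_0\subset\dots\subset\sigma_j$ in $L_{n+1}$, and let $w\in\sigma_0$. Both $g_{n+1}$ and $g_nq_n'$ map this simplex into the convex set $\Pi_{q_n(w)}$. Hence $g_{n+1}\simeq g_nq_n$ as maps into $K_n$.

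The sequences $(K_n)$ and $(L_n)$ are therefore isomorphic in the pro-homotopy category, and $K$ has the shape of $T$.

*The set $K$ is a sun.* Let $x\in X\setminus K$. Put

$$\mu(v)=\sup\bigl(\{0\}\cup\{x_i:i\in Z(v)\}\bigr).$$

Since $x\in c_0$, the function $\mu$ is continuous on the compact space $V$. Let $v$ minimize it, and put

$$r=\max\{\operatorname{dist}(x,\Pi),\ \mu(v)\}.$$

We have $r>0$, because $x\notin K$.

In every block which contains an index $i$ with $x_i\ge r$, *mark* one such index. Call an index *fixed* if it is marked or belongs to $Z(v)$, and *free* otherwise. Put

$$l_i=\max\{x_i-r,0\},\qquad h_i=\begin{cases}l_i&\text{if $i$ is fixed},\\ x_i+r&\text{if $i$ is free}.\end{cases}$$

There is a point of $\Pi$ within distance $r$ of $x$. Hence $x_i-r\le l_i\le h_i\le x_i+r$, and the sum of the $l_i$ over a row of level $n$ is at most $2^{-n}$.

At most one block of a row $(n,\tau)$ lies in $Z(v)$. So the row has at most $|\tau|+3$ fixed indices and at least $3|\tau|-3$ free ones. Summing over the row gives

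$$\sum_i(h_i-x_i)\ge(2|\tau|-6)\,r\ge0 .$$

We can therefore choose $y_i\in[l_i,h_i]$ so that every row has its prescribed sum. Since $l_i=h_i=0$ on $Z(v)$, we obtain $y\in\Pi_v$ with $\|x-y\|\le r$.

If $r=\operatorname{dist}(x,\Pi)$, then $y$ is a nearest point to $x$ in the convex set $\Pi$, hence a solar point in $K$.

Otherwise $\mu(w)\ge r>0$ for every $w\in V$. The supremum defining $\mu(w)$ is attained, since $x\in c_0$. So $Z(w)$ contains a marked index $i$, for which $x_i-y_i=r$. For $z\in\Pi_w$ we have $z_i=0$, and thus

$$\|y+\lambda(x-y)-z\|\ge y_i+\lambda r\ge\lambda\|x-y\|\qquad(\lambda\ge0).$$

So $y$ is a solar point in this case too. ∎

REMARK. By Theorem 2.2, the implication (a) ⇒ (b) cannot be strengthened to say that every compact sun is itself a Peano continuum. We have not determined the homotopy types of compact suns. In particular, we do not know whether every compact sun is path-connected.
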